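# Dynamical Isometry with Finitely Many Channels: A Sharp Depth Limit for Random Orthogonal tanh CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal initialization has been used to train vanilla convolutional networks (CNNs) with 10,000 layers and only 128 channels. The supporting theory sends the number of channels $c$ to infinity first, and it predicts the same Jacobian spectrum for all orthogonal kernels. We determine the depth $L$ up to which this prediction holds.

We study periodic tanh CNNs at initialization, with independent orthogonal kernels whose law is invariant under channel rotations. The networks are tuned critically so that the predicted spectrum has a fixed positive variance. At the spatially constant fixed point, with the image size fixed and $c,L\to\infty$, we prove that the prediction is correct if and only if $c\gg\min(\sqrt L,\varepsilon L)$, where $\varepsilon$ measures the spatial spread of the kernel. For standard orthogonal kernels the threshold is thus $L\asymp c^2$. We compute the spectrum at the threshold and show that, beyond it, gradients vanish at every nonzero spatial frequency. Delta-Orthogonal kernels have no such threshold. For well-spread kernels we also treat normalized images with a dominant frequency, and show that beyond the threshold the network discards every other frequency.

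## 1. Introduction

Mean field theory locates a critical line of initializations on which gradients neither grow nor decay on average (Poole et al., 2016; Schoenholz et al., 2017). A stronger property, *dynamical isometry*, asks that the singular values of the input-output Jacobian concentrate near one. Fully-connected tanh networks achieve it with orthogonal weights and a small fixed-point variance $q^*$ (Pennington et al., 2017). If $q^*$ is of order $L^{-1/2}$, their spectrum has a nondegenerate large-depth limit (Pennington et al., 2018).

Xiao et al. (2018) brought this program to CNNs. They constructed spatially spread orthogonal kernels (their Algorithm 1) and Delta-Orthogonal kernels, which have a single nonzero tap. They argued that the fully-connected spectral analysis transfers to CNNs, so that either construction conditions the Jacobian at any depth. Their reason for preferring Delta-Orthogonal kernels concerns the forward covariance. The analysis takes $c=\infty$, while in their experiments $L/c$ is as large as 78.

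Later work does not settle this regime. Proofs of the freeness underlying the spectral calculation keep the depth fixed (Yang, 2020; Collins & Hayase, 2023). For independent weights, corrections appear when depth is comparable to width (Hanin & Nica, 2020; Li et al., 2022), and Matveev et al. (2026) study joint depth-width scaling in CNNs experimentally. For orthogonal fully-connected tanh networks, expansions in the inverse width give fluctuations that saturate with depth (Day et al., 2023; Guillen & Gerken, 2026) and only a small shift of the critical line (Caesar, 2026). These findings might suggest that orthogonality decouples depth from width.

We show that for spread convolutions it does not. There is an additional depth scale of order $c/q^*$, which is invisible at $c=\infty$. Past this scale, gradients at nonzero frequencies decay exponentially, even on the critical line. We prove a lower bound that applies to every rotation-invariant orthogonal ensemble, and a matching limit theorem that allows any relative growth of depth and channel count. To our knowledge, both the depth scale and the threshold are new.

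One consequence is that Delta-Orthogonal initialization is nearly forced. When $q^*\asymp L^{-1/2}$ and $1\ll c\ll\sqrt L$, the predicted fixed-point spectrum survives only for kernels of spread $o(c/L)$.

## 2. Theoretical results

We first describe the model. We then study the Jacobian at the mean field fixed point, and finally turn to general images. All proofs are in the Supplemental Material (SM).

### 2.1. Orthogonal CNNs with finitely many channels

#### 2.1.1. The network

Images have $c\ge2$ channels and $N=n^d$ pixels, indexed by the torus $\mathbb Z_n^d$. We write $\langle x,y\rangle$ for the *average* of the products of corresponding entries, and $|x|^2=\langle x,x\rangle$. The ordinary Euclidean or operator norm is $\|\cdot\|$, and $\overline{\operatorname{tr}}=c^{-1}\operatorname{tr}$.

A circular convolution $W$ acts at each frequency $\theta\in\frac{2\pi}{n}\mathbb Z_n^d$ by a $c\times c$ matrix $W(\theta)$. It is orthogonal when all these matrices are unitary.

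**Definition 2.1.** A random orthogonal convolution $W$ is *isotropic* if $OWO'$ has the same law as $W$ for all fixed channel rotations $O,O'\in\mathrm O(c)$.

Let $W^1,W^2,\dots$ be independent copies of an isotropic $W$. Let the biases $b^l\sim\mathcal N(0,\sigma_b^2I_c)$ be independent and shared across pixels. The network is
$$y^l=\tanh(\sigma_wW^ly^{l-1}+b^l),\qquad J=\partial y^L/\partial y^0 .$$
Throughout we assume
$$q:=\log\sigma_w\in(0,1],\qquad \sigma_b^2\le 2q^3, \tag{2.1}$$
and we work with the rescaled activations $x^l=y^l/\sqrt q$.

On the critical line, expanding the mean field equations gives
$$q=q^*+O(q^{*2}),\qquad \sigma_b^2=\tfrac43q^3+O(q^4). \tag{2.2}$$
For small $q$, assumption (2.1) therefore covers the critical line and all smaller bias variances, where mean field theory predicts exploding gradients.

#### 2.1.2. The infinite-channel prediction

Suppose the network is critical and $Lq^2\to\tau$. The predicted law of the squared singular values is $\nu_{8\tau}$. Here $\nu_\sigma$ is the compactly supported law with $S$-transform $e^{-\sigma z}$, which has mean one and variance $\sigma$ (Pennington et al., 2018).

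The parameter $\tau$ also measures nonlinearity. One critical fully-connected layer changes a correlation $r$ by $\frac23q^2(1-r)^2(2+r)+O(q^3)$. Thus $0<\tau<\infty$ is the regime in which mean field theory gives both a bounded spectrum and a nonlinear action on correlations.

#### 2.1.3. The spread of a kernel

**Definition 2.2.** The *spread* of $W$ is
$$\varepsilon(\theta,\theta')=1-\mathbb E\big|\overline{\operatorname{tr}}\,W(\theta)^*W(\theta')\big|^2,\qquad \varepsilon_\theta=\varepsilon(0,\theta),\qquad \varepsilon=\max_\theta\varepsilon_\theta .$$

We use three examples.

- **Delta-Orthogonal kernels** have zero spread.
- **Kernels with a given variance vector.** Shift a fraction $v_j$ of the channels by $j\in\mathbb Z_n^d$, between two independent Haar rotations. Then $\varepsilon_\theta=1-|\sum_jv_je^{ij\cdot\theta}|^2$. Averaging over $\theta$ gives $\varepsilon\ge1-\max v$, and the triangle inequality gives $\varepsilon\le4(1-\max v)$.
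- **Algorithm 1 of Xiao et al.** We take $c$ even and use uniformly random projections of rank $c/2$. For kernel size $\Bbbk$, Section A shows that
$$0\le 1-\prod_{a=1}^d\cos^{2(\Bbbk-1)}\Big(\frac{\theta_a-\theta'_a}2\Big)-\varepsilon(\theta,\theta')\le\frac{2d(\Bbbk-1)}{c^2}. \tag{2.3}$$

### 2.2. Back-propagation at the fixed point

At the critical mean field fixed point, all pixels are equal. We call an input *flat* if all its pixels are equal and $|x^0|^2=1+2/c$. The factor $1+2/c$ is the leading finite-channel correction to the equilibrium variance. For a flat input, $J$ is a convolution, and its singular values are those of the $N$ matrices $J(\theta)$.

#### 2.2.1. A finite-channel depth scale

The following heuristic explains the new scale. At frequency zero, tanh damps perturbations parallel to the activation vector at rate $2q$ per layer. This affects one singular value out of $c$, so it disappears from the limiting spectrum. However, $|\det J(\theta)|$ does not depend on $\theta$, so every frequency loses the same volume. A spread kernel keeps rotating perturbations relative to the activation vector. The loss is then shared among all $c$ directions, each of which decays at rate about $2q/c$.

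**Theorem 2.1 (Vanishing gradients).** *There is an absolute constant $C$ with the following property. Assume (2.1), and let the input be flat. For every isotropic ensemble and all $n,d,c,L$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le CLq^3$ such that, for every $\theta$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\overline{\operatorname{tr}}\,J(\theta)J(\theta)^*\big]\le C\exp\Big(CLq^2-\frac{L\min(q,\varepsilon_\theta)}{6c}\Big).$$

#### 2.2.2. The limiting spectrum

The quantity in this exponent gives the exact range of validity of the infinite-channel theory. We write $a\cdot\nu$ for the law of $aX$ when $X\sim\nu$.

**Theorem 2.2 (Sharp threshold).** *Take a sequence of critical networks with flat inputs, such that $c,L\to\infty$ and $Lq^2\to\tau\in[0,\infty)$. The ensemble, the image size and the frequency $\theta$ may vary along the sequence. The empirical eigenvalue distribution of $J(\theta)J(\theta)^*$ has the following weak limits in probability.*

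*(a) It converges to $\nu_{8\tau}$ if and only if $L\min(q,\varepsilon_\theta)/c\to0$.*

*(b) If $\liminf\varepsilon_\theta>0$ and $Lq/c\to s<\infty$, it converges to $e^{-4s}\cdot\nu_{8\tau}$.*

*(c) If $L\min(q,\varepsilon_\theta)/c\to\infty$, it converges to the point mass at zero. This part also holds for bounded $c$.*

**Corollary 2.3.** *In Theorem 2.2, fix $n\ge2$ and $d$, and let $\tau>0$. The spectrum of $JJ^T$ converges to $\nu_{8\tau}$ if and only if*
$$\frac{\min(\sqrt L,\ \varepsilon L)}{c}\to0 .$$
*For Delta-Orthogonal kernels this holds however slowly $c$ grows. For Algorithm 1 with fixed $\Bbbk\ge2$ and $L/c^2\to\ell\in[0,\infty]$, the spectrum converges to*
$$\frac1N\,\nu_{8\tau}+\Big(1-\frac1N\Big)\big(e^{-4\sqrt{\tau\ell}}\cdot\nu_{8\tau}\big). \tag{2.4}$$

For spread orthogonal kernels, the theory of Xiao et al. thus remains valid far beyond $L\asymp c$, and it stops being valid at $L\asymp c^2$.

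### 2.3. Beyond the fixed point

The collapse also occurs for images that are not flat. Group the frequencies into classes $\omega=\{\theta,-\theta\}$, so that $|\omega|\in\{1,2\}$. Let $x_\omega$ be the component of $x$ in class $\omega$, and set
$$\kappa_\omega=\frac2{|\omega|c+2}.$$
For $\beta\in(0,1)$, we say that a class $*$ is *$\beta$-dominant* in $x$ if $\kappa_\omega|x_\omega|^2\le(1-\beta)\kappa_*|x_*|^2$ for all $\omega\ne*$.

Define energies $e_\omega$ and gains $a_\omega$ by
$$\dot a_\omega=\Big(1-\sum_{\omega'}e_{\omega'}+\kappa_\omega e_\omega\Big)a_\omega,\qquad e_\omega=a_\omega^2|x^0_\omega|^2,\qquad a_\omega(0)=1. \tag{2.5}$$
Let $\Lambda_t$ be the Fourier multiplier $v\mapsto\sum_\omega a_\omega(t)v_\omega$, and let $U=W^L\cdots W^1$.

Equations of the form (2.5) describe mode competition in lasers (Lamb, 1964). Each class saturates its competitors slightly more than it saturates itself, so the dominant class wins. The coefficient $\kappa_\omega$ is the kurtosis deficit of a uniform point on a sphere, which also appears in Day et al. (2023).

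**Theorem 2.4 (Collapse onto one frequency).** *Assume (2.1) and $Lq^2\le\tau_0$. Suppose that $\varepsilon(\theta,\theta')\ge\gamma>0$ for all $\theta\ne\theta'$, and that $c\ge1+24/\gamma$. Let $\frac12\le|x^0|^2\le2$, and let $x^0$ have a $\beta$-dominant class $*$.*

*Then there are a constant $C=C(N,\gamma,\beta,\tau_0)$ and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C\min(Lq^2,qc)$ such that the following hold for every fixed unit vector $v$ orthogonal to all the $x^0_\omega$.*

*(a) The network and its Jacobian follow (2.5):*
$$\mathbb E\,\mathbf 1_{\mathcal E}\big(|x^L-U\Lambda_{qL}x^0|^2+|Jv-U\Lambda_{qL}v|^2\big)\le CLq^2 .$$

*(b) If also $v_*=0$, then*
$$\mathbb E\,\mathbf 1_{\mathcal E}\big(|x^L-x^L_*|^2+|Jv|^2\big)\le C\big(e^{-Lq/(Cc)}+qc\big).$$

Suppose that $Lq^2\to\tau>0$ and $L/c^2\to\infty$, with $c$ either fixed or growing. Then $qc\to0$ and the bound in (b) tends to zero. The output retains a single frequency class. The Jacobian vanishes in mean square on a subspace of codimension at most $2c+N$, out of $Nc$ dimensions.

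By (2.3), the hypotheses on the kernel hold with $\gamma=0.27$ for $3\times3$ kernels on $8\times8$ feature maps with $c=128$. These are the dimensions of the deepest CIFAR-10 networks of Xiao et al.

## 3. Discussion

At infinitely many channels, spread orthogonal kernels and Delta-Orthogonal kernels have the same fixed-point Jacobian spectrum. At finitely many channels and a fixed amount of nonlinearity, the former keep this spectrum only while $L\ll c^2$, whereas the latter have no such limit. This is a reason to prefer Delta-Orthogonal initialization that concerns gradients directly.

The threshold is close to depths that have been used. For $c=128$ and predicted variance $8\tau=1$, the factor in (2.4) is about $1/3$ at $L=10^4$ and about $2\times10^{-5}$ at $L=10^6$. These numbers evaluate a limiting formula and are not finite-size guarantees.

Our results concern tanh networks at initialization, and we make no claim about training. The exact limiting law is proved for flat inputs only, and the constant in Theorem 2.4 depends on the image size. One can avoid the barrier by taking $q\ll c/L$, but this forces the nonlinearity to satisfy $Lq^2\ll c^2/L$. The mechanism also suggests using activations whose variance map has slope one, as in Martens et al. (2021). We have not analyzed that case.

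## References

- Biane, P. Free Brownian motion, free stochastic calculus and random matrices. *Fields Inst. Commun.* 12, 1997.
- Caesar, A. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.
- Collins, B. and Hayase, T. Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron: the Haar orthogonal case. *Commun. Math. Phys.* 397, 2023.
- Day, H., Kahn, Y., and Roberts, D. A. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765, 2023.
- Guillen, M. and Gerken, J. E. Criticality and saturation in orthogonal neural networks. arXiv:2605.06563, 2026.
- Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376, 2020.
- Kushner, H. J. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.
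- Lamb, W. E. Theory of an optical maser. *Phys. Rev.* 134, 1964.
- Li, M. B., Nica, M., and Roy, D. M. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.
- Lieb, E. H. and Thirring, W. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.
- Martens, J. et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.
- Matveev, M., Esser, P., Kutyniok, G., and Seleznova, M. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.
- Pennington, J., Schoenholz, S. S., and Ganguli, S. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. *NeurIPS*, 2017.
- Pennington, J., Schoenholz, S. S., and Ganguli, S. The emergence of spectral universality in deep networks. *AISTATS*, 2018.
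- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J., and Ganguli, S. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- Schoenholz, S. S., Gilmer, J., Ganguli, S., and Sohl-Dickstein, J. Deep information propagation. *ICLR*, 2017.
- Xiao, L., Bahri, Y., Sohl-Dickstein, J., Schoenholz, S. S., and Pennington, J. Dynamical isometry and a mean field theory of CNNs: how to train 10,000-layer vanilla convolutional neural networks. *ICML*, 2018.
- Yang, G. Tensor programs III: neural matrix laws. arXiv:2009.10685, 2020.

---

# Supplemental Material

## A. Preliminaries

For a random variable $X$, we write $X=O_*(a)$ if $\|X\|_{L^p}\le C_pa$ for every finite $p$. A prime on a state variable denotes its value at the next layer. Powers of vectors are taken entrywise. The constant $C$ may change from line to line.

**One layer.** Set $f(t)=\tanh(\sigma_w\sqrt q\,t)/\sqrt q$ and $\eta=W^{-1}b/(\sigma_w\sqrt q)$. The image $\eta$ is spatially constant and independent of $W$. Its channels are independent centered Gaussians of variance $\sigma_b^2/(q\sigma_w^2)\le2q^2$. One layer acts by
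$$x'=f(W(x+\eta)),\qquad J'=\operatorname{diag}\big(\tfrac{df}{dt}(W(x+\eta))\big)\,WJ, \tag{S1}$$
where, uniformly in $t\in\mathbb R$,
$$f(t)=t+q(t-t^3/3)+O(q^2(1+|t|^5)),\qquad \tfrac{df}{dt}=1+q(1-t^2)+O(q^2(1+t^4)). \tag{S2}$$

**The critical line.** We have
$$\operatorname{sech}^4t=1-2t^2+\tfrac73t^4+O(t^6),\qquad \tanh^2t=t^2-\tfrac23t^4+\tfrac{17}{45}t^6+O(t^8). \tag{S3}$$
For $h\sim\mathcal N(0,q^*)$, criticality means that $\sigma_w^2\,\mathbb E\operatorname{sech}^4h=1$ and $\sigma_b^2=q^*-\sigma_w^2\,\mathbb E\tanh^2h$. Substituting (S3) gives (2.2).

**Haar averages.** Let $O$ be Haar distributed on $\mathrm O(c)$. For $x\in\mathbb R^c$, put $u=x/\|x\|$, $\rho=c|x|^2/(c+2)$ and $g=Ox$. Then $g_i=O_*(|x|)$, and the fourth moments of the uniform measure on the sphere give
$$\mathbb E[O^T\operatorname{diag}(g^2)O]=\rho(I+2uu^T),\qquad \mathbb E[O^Tg^3]=3\rho x. \tag{S4}$$
If $Z$ is a Haar conjugate of a fixed traceless real symmetric matrix, then
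$$\mathbb E[Z_{ab}Z_{a'b'}]=\frac{\operatorname{tr}Z^2}{(c-1)(c+2)}\Big(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}-\frac2c\delta_{ab}\delta_{a'b'}\Big). \tag{S5}$$

**Proof of (2.3).** A kernel from Algorithm 1 is a product of $d(\Bbbk-1)$ independent factors $P+e^{i\theta_a}(I-P)$ and a Haar matrix. Each factor is conjugation invariant in law, so the kernel is isotropic.

The innermost pair of factors in $W(\theta)^*W(\theta')$ multiplies to
$$\tfrac{1+z}2I+(1-z)\big(P-\tfrac12I\big),\qquad z=e^{i(\theta_a'-\theta_a)}.$$
Averaging over $P$ removes this pair and leaves the scalar $(1+z)/2$. By (S5), the conditional variance of the normalized trace is at most $2/c^2$. Repeat this for all the factors. The means multiply, and the errors are martingale differences, so their variances add. This gives (2.3). ∎

## B. Vanishing gradients at the fixed point

Identify spatially constant images with vectors in $\mathbb R^c$, and fix $\theta$. Write $W(\theta)=OM$ with $O=W(0)$. By left invariance, $O$ is Haar and independent of $M$. By right invariance, the law of $M$ is invariant under orthogonal conjugation.

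Fix a smooth function $r(x)$ of $|x|$ such that $r(x)\ge\max(|x|,\frac14)$, and $r(x)=|x|$ when $|x|\ge\frac13$. Let $J_l$ be the Jacobian of the first $l$ layers. At layer $l$, define
$$\rho=\frac{c|x^l|^2}{c+2},\qquad u=\frac{x^l}{\sqrt c\,r(x^l)},\qquad A=\frac{|x^0|^2}{r(x^l)^2}J_l(\theta)J_l(\theta)^*,$$
$$m_k=\overline{\operatorname{tr}}A^k,\qquad p_k=\frac{u^TA^ku}c,\qquad \Delta_k=\frac{m_k}c-p_k .$$
We always have $0\le p_k\le m_k$. Initially $\rho=m_k=1$ and $p_k=1/c$.

Suppose that $|\rho-1|\le\frac12$, so that $u$ is a unit vector. Let $D$ be the diagonal matrix in (S1), and put
$$\hat A=MAM^*,\qquad S=\frac{|x|}{r(x')}O^TDO,\qquad G=S^2,\qquad w=SO^Tu'.$$
Given the past, $(G,w)$ is independent of $\hat A$. Since $A'=OS\hat ASO^T$,
$$m_k'=\overline{\operatorname{tr}}(G\hat A)^k,\qquad p_k'=c^{-1}w^T\hat A(G\hat A)^{k-1}w. \tag{S6}$$
We also write $\hat p_k=u^T\hat A^ku/c$. In one-layer statements, expectations are conditional on the past.

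**Lemma B.1.** *There is a number $\alpha\in[\varepsilon_\theta/2,2\varepsilon_\theta]$, depending only on the law of $M$, such that*
$$\mathbb E\hat p_k=p_k+\alpha\Delta_k=\frac{m_k}c-(1-\alpha)\Delta_k .$$

**Lemma B.2.** *Let $|\rho-1|\le\frac12$. Then $G=I+qY$, where $Y=O^T\operatorname{diag}(y_i)O$ and $y_i=O_*(1)$. Also $\|w-u\|=O_*(q)$ and $\rho'-\rho=O_*(q)$. With errors measured in $\|\cdot\|$,*
$$\mathbb E\rho'=\rho+2q\rho(1-\rho)+O(q^2),$$
$$\mathbb EG^k=I-4kq\rho\,uu^T+O_k(q^2),\qquad \mathbb Ew=(1-2q\rho)u+O(q^2).$$

The theorem follows from these two lemmas, whose proofs close this section.

**Proof of Theorem 2.1.** For $\delta\le\frac12$, let $T_\delta$ be the first layer at which $|\rho-1|>\delta$. Before $T_\delta$, Lemma B.2 gives
$$\mathbb E(\rho'-1)^4\le(1-4q)(\rho-1)^4+Cq^2(\rho-1)^2+Cq^4\le(\rho-1)^4+Cq^3 .$$
Optional stopping and Markov's inequality yield
$$\mathbb P(T_\delta\le L)\le CLq^3/\delta^4. \tag{S7}$$
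We take $\mathcal E=\{T_{1/2}>L\}$.

Now take $k=1$ and drop the subscript. Lemma B.2 implies $\mathbb Eww^T=(1-4q\rho)uu^T+O(q^2)$. Before $T_{1/2}$, eqn. (S6) therefore gives
$$\mathbb Em'=m-4q\rho\,\mathbb E\hat p+O(q^2m),\qquad \mathbb Ep'=(1-4q\rho)\mathbb E\hat p+O(q^2m).$$

Set $\mu=\min(q,\alpha)/2$ and $\zeta=\mu(1-\alpha)/\alpha$, with $\zeta=0$ if $\alpha=0$. Since $0\le\alpha\le2$, we have $|\zeta|\le\frac12$. Hence $\mathcal L=m-\zeta p$ lies between $m/2$ and $3m/2$. Using $4q\rho(1-\zeta)\ge\mu$ and Lemma B.1,
$$\begin{aligned}\mathbb E\mathcal L'-\mathcal L&=-4q\rho(1-\zeta)\mathbb E\hat p-\zeta\alpha\Delta+O(q^2m)\\&\le-\mu\Big(\frac mc-(1-\alpha)\Delta\Big)-\zeta\alpha\Delta+Cq^2m\\&=-\frac{\mu m}c+Cq^2m .\end{aligned}$$
Thus $\mathbb E\mathcal L'\le(1-\frac{2\mu}{3c}+Cq^2)\mathcal L$, and $\mu\ge\min(q,\varepsilon_\theta)/4$.

Because $\mathcal L\ge0$, this inequality can be iterated with the indicator of $\{T_{1/2}>l\}$ inserted. On $\mathcal E$ we have $\overline{\operatorname{tr}}\,J(\theta)J(\theta)^*=\rho m\le3\mathcal L$, which proves the theorem. ∎

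**Proof of Lemma B.1.** The matrix $\mathbb E[M^*uu^TM]$ has trace one and commutes with every orthogonal matrix that fixes $u$. It therefore equals $(1-\alpha)uu^T+\alpha I/c$, where
$$\alpha(1-1/c)=1-\mathbb E|u^TMu|^2.$$
This proves the identity.

By conjugation invariance, we may take $u$ uniformly random in the last expectation. Write $M=tI+M_0$ with $\operatorname{tr}M_0=0$. Then $\mathbb E_u|u^TMu|^2=|t|^2+\mathbb E_u|u^TM_0u|^2$, and
$$\mathbb E_u|u^TM_0u|^2\le\frac{2\operatorname{tr}M_0M_0^*}{c(c+2)}=\frac{2(1-|t|^2)}{c+2}.$$
Hence $\frac c{c+2}\varepsilon_\theta\le\alpha(1-\frac1c)\le\varepsilon_\theta$, which gives the stated range. ∎

**Proof of Lemma B.2.** Put $g=Ox$. By (S2), entrywise,
$$x'=g+O\eta+q(g-g^3/3)+O_*(q^2),\qquad D_{ii}=1+q(1-g_i^2)+O_*(q^2).$$
Therefore $|x'|^2/|x|^2=1+z$, where
$$z=\frac{2\langle x,\eta\rangle}{|x|^2}+2q\Big(1-\frac{\langle g,g^3\rangle}{3|x|^2}\Big)+O_*(q^2). \tag{S8}$$
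By (S4), $\mathbb Ez=2q(1-\rho)+O(q^2)$.

As a function of $|x|^2$, $r^{-2}$ has bounded derivatives. Hence $|x|^2/r(x')^2=1-z+O_*(q^2)$, and
$$G^k=O^T\operatorname{diag}\big(1+2kq(1-g_i^2)-kz+O_*(q^2)\big)O, \tag{S9}$$
$$w=(1-z)u+\frac{\eta+qO^T(2g-\frac43g^3)}{\|x\|}+O_*(q^2).$$
The stated means now follow from (S4). The remainder in (S9) has mean $O(q^2)$ in operator norm by Cauchy–Schwarz, because $\mathbb E(Ov)_i^4\le3/c^2$ for every real $v$ with $\|v\|=1$. ∎

## C. The limiting spectrum

We use the moment method familiar from matrix Brownian motions (Biane, 1997). The additional task is to control the terms $p_k$, which carry the finite-channel effect.

Work along the sequence in Theorem 2.2, and let $T=T_{q^{1/8}}$. By (S7), $\mathbb P(T\le L)\to0$. All one-layer estimates below are restricted to $\{l<T\}$ and are uniform in $l\le L$. All sums over layers stop at $T\wedge L$. We write $o_*(a)$ for a variable whose $L^p$ norm is $o(a)$ for every finite $p$.

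**Lemma C.1.** *For every fixed $k$, $\mathbb E\,m_k(l\wedge T)$ is bounded uniformly in $l\le L$. Moreover $p_k,\hat p_k=o_*(1)$, and both $m_k'-m_k$ and $p_k'-\hat p_k$ are $o_*(q)$. Conditionally on the past and on $M$,*
$$\mathbb Em_k'=m_k-4kq\rho\,\hat p_k+4kq^2\sum_{j=1}^{k-1}m_jm_{k-j}+o_*(q^2), \tag{S10}$$
$$\mathbb Ep_k'\le(1-4q\rho)\hat p_k+o_*(q^2). \tag{S11}$$
*For $k=1$, (S11) is an equality.*

**Proof of Theorem 2.2.** Part (c) follows from Theorem 2.1 and Markov's inequality.

For the other parts, let $X_k(l)=q\sum_{i<l}\hat p_k(i)$. Summing (S10) and using $m_k\ge0$ shows that $\mathbb EX_k(L)=O(1)$. We may therefore replace $\rho$ by $1$ in the summed drift. The martingale part of $m_k$ has variance $o(Lq^2)$. Up to an error that tends to zero in $L^1$, uniformly in $l$, we obtain
$$m_k(l\wedge T)=1-4kX_k(l)+4kq^2\sum_{i<l}\sum_{j=1}^{k-1}m_j(i)m_{k-j}(i). \tag{S12}$$

*Step 1: below the threshold, $X_k\to0$.* Put $\Sigma_k=\mathbb E\sum_i\Delta_k(i)$. Sum (S11), using Lemma B.1, $p_k\ge0$ and $p_k(0)=1/c$. This gives the first relation below, and Lemma B.1 alone gives the second:
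$$2\,\mathbb EX_k(L)\le\alpha\Sigma_k+o(1),\qquad \mathbb EX_k(L)=\frac qc\,\mathbb E\sum_im_k(i)-(1-\alpha)q\Sigma_k. \tag{S13}$$
Since $\Sigma_k\le CL/c$, the first relation gives $\mathbb EX_k(L)\le C\alpha L/c+o(1)$. If $\alpha\ge q$, it also gives $q\Sigma_k\ge-o(1)$. In that case $|q\Sigma_k|\le CqL/c+o(1)$, and the second relation gives $\mathbb EX_k(L)\le CqL/c+o(1)$. In all cases,
$$\mathbb EX_k(L)\le CL\min(q,\alpha)/c+o(1).$$

*Step 2: the sum $X_k$ in case (b).* We have
$$p_k'-p_k=\alpha\Delta_k+\xi+o_*(q),$$
where the variables $\xi=\hat p_k-\mathbb E\hat p_k=o_*(1)$ are martingale differences. Multiply by $q$ and sum over layers. The left side telescopes to $O(q)$ in $L^1$. The last two terms contribute $o(1)$, because $Lq^2$ is bounded. Since $\alpha$ is bounded below, $q\sum_{i<l}\Delta_k(i)\to0$ in $L^1$. By Lemma B.1,
$$X_k(l)=\frac qc\sum_{i<l}m_k(i)+o(1)\quad\text{in }L^1 .$$

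*Step 3: the limit.* In the setting of Step 1, put $s=0$. In both settings, (S12) is an Euler scheme with step $1/L$ and vanishing total error for
$$\dot\mu_k=-4ks\,\mu_k+4k\tau\sum_{j=1}^{k-1}\mu_j\mu_{k-j},\qquad\mu_k(0)=1.$$
Induction on $k$ and the discrete Gronwall inequality give
$$\sup_{l\le L}\mathbb E\,\mathbf 1_{\{l<T\}}|m_k(l)-\mu_k(l/L)|\to0.$$
The products of lower moments converge in $L^1$ because each $m_j$ is bounded in every $L^p$.

The solution is $\mu_k(t)=e^{-4kst}M_k(8\tau t)$, where $M_k(0)=1$ and $\partial_\sigma M_k=\frac k2\sum_{j=1}^{k-1}M_jM_{k-j}$. The series $\psi=\sum_{k\ge1}M_kz^k$ satisfies $\partial_\sigma\psi=z\psi\,\partial_z\psi$. Its inverse is therefore $e^{-\sigma z}z/(1+z)$, so the $M_k(\sigma)$ are the moments of $\nu_\sigma$.

A compactly supported law is determined by its moments. On $\{T>L\}$ we have $J(\theta)J(\theta)^*=\rho A$ with $\rho\to1$. This proves (b) and the "if" part of (a).

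*Step 4: the converse in (a).* Suppose the spectrum converges to $\nu_{8\tau}$. Since $\mathbb Em_2(L\wedge T)$ is bounded, it follows that $\mathbb Em_1(L\wedge T)\to1$.

By (S12), $\mathbb EX_1(L)\to0$, and hence $\mathbb E\sum_im_1(i)=(1+o(1))L$. Sum the equality (S11) for $k=1$, and bound the final term by $p_1\le(m_2/c)^{1/2}$. This gives $\alpha\Sigma_1\to0$. The second relation in (S13) now yields
$$(1+o(1))\frac{L\min(q,\alpha)}c\le\mathbb EX_1(L)+\alpha|\Sigma_1|\to0 .$$
Since $\alpha\ge\varepsilon_\theta/2$, the proof is complete. ∎

**Proof of Corollary 2.3.** Here $q\sim\sqrt{\tau/L}$. Sufficiency and (2.4) follow from Theorem 2.2 at each of the $N$ frequencies, together with (2.3).

For necessity, (S12) shows that $\limsup\mathbb Em_1(L\wedge T)\le1$ at every frequency. If the full spectrum converges to $\nu_{8\tau}$, the average of these $N$ means tends to one. Each mean then tends to one, and this is all that Step 4 uses. ∎

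**Proof of Lemma C.1.**

*Moment bounds.* The Lieb–Thirring (1976) inequality states that $\operatorname{tr}(S\hat AS)^k\le\operatorname{tr}(S^{2k}\hat A^k)$ for positive semidefinite $S,\hat A$. With Lemma B.2, it gives $\mathbb Em_k'\le(1+C_kq^2)m_k$. All stopped moments are therefore bounded.

It follows that $\|A\|$ and $\|Y\|$ are $O_*(c^{1/K})$ for every $K$. We obtain the following *rank bound*: the normalized trace of a fixed-length product of matrices obeying such estimates is $o_*(1)$ if one factor has bounded rank. In particular, $p_k,\hat p_k=o_*(1)$.

*The recursion for $p_k$.* Expand the second formula in (S6) in $w-u$ and $G-I$. By the rank bound, the first-order terms are $o_*(q)$ and the higher-order terms are $o_*(q^2)$.

By Lemma B.2, the two terms linear in $w-u$ have total mean $-4q\rho\hat p_k+o_*(q^2)$. Each term linear in $G-I$ has mean
$$-\frac{4q\rho}c(u^T\hat A^ju)(u^T\hat A^{k-j}u)+o_*(q^2),\qquad 1\le j<k,$$
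whose main part is nonpositive. There are no such terms when $k=1$. This proves (S11).

*The mean of $G$ at criticality.* We may restrict to $|\eta|\le\frac14$, since the complement has probability $O(q^4)$ and $G$ is bounded. Let $\gamma_j$ be the average $j$-th power of the entries of $O(x+\eta)$. Put $t=q\sigma_w^2$ and $\lambda=2\gamma_4/(3\gamma_2)$. By (S3),
$$\overline{\operatorname{tr}}\,G=\frac{|x|^2}{\gamma_2}\Big[1+t(\lambda-2\gamma_2)+t^2\Big(\frac73\gamma_4-\frac{17\gamma_6}{45\gamma_2}+\lambda(\lambda-2\gamma_2)\Big)\Big]+O_*(q^3).$$
We average the three terms separately, using $|x|\to1$.

- Since $\gamma_2=|x+\eta|^2$, eqn. (2.2) gives $\mathbb E[|x|^2/\gamma_2]=1-\frac43q^2+o(q^2)$.
- Since $\mathbb E[\gamma_4\mid\eta]=3c\gamma_2^2/(c+2)$, the second term contributes $-4q\rho/c+o(q^2)$.
- Since $(\gamma_2,\gamma_4,\gamma_6)\to(1,3,15)$ in every $L^p$, the third contributes $\frac43q^2+o(q^2)$.

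Thus $\overline{\operatorname{tr}}\,\mathbb EG=1-4q\rho/c+o(q^2)$. By symmetry, $\mathbb EG$ is a linear combination of $I$ and $uu^T$. Together with Lemma B.2, this gives
$$\mathbb EG=(1+o(q^2))I-(4q\rho+O(q^2))\,uu^T. \tag{S14}$$

*The fluctuations of $G$.* Eqn. (S8) gives $z=o_*(q)$, so $y_i=2(1-g_i^2)+o_*(1)$ by (S9). Hence $\overline{\operatorname{tr}}\,Y=o_*(1)$ and $\overline{\operatorname{tr}}\,Y^2=8+o_*(1)$.

Given $\eta$, the $y_i$ depend on $O$ only through $O(x+\eta)$. Let $R$ be the reflection exchanging the direction of $x+\eta$ with an independent uniform direction. Then $OR$ is Haar distributed conditionally on $\eta$ and $O(x+\eta)$. Thus $RYR$ is a Haar conjugate of $\operatorname{diag}(y_i)$, and $Y-RYR$ has rank at most two.

The rank bound and (S5) now give $\overline{\operatorname{tr}}(Y\hat A^k)=o_*(1)$, first in $L^2$ and then in every $L^p$ by interpolation. They also give
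$$\mathbb E\big[\overline{\operatorname{tr}}(Y\hat A^jY\hat A^{k-j})\,\big|\,\text{past},M\big]=8m_jm_{k-j}+o_*(1).$$
Finally, (S6) expands as
$$m_k'=m_k+kq\,\overline{\operatorname{tr}}(Y\hat A^k)+\frac{kq^2}2\sum_{j=1}^{k-1}\overline{\operatorname{tr}}(Y\hat A^jY\hat A^{k-j})+O_*(q^3).$$
This shows that $m_k'-m_k=o_*(q)$. Using (S14) for the mean of the linear term gives (S10). ∎

## D. General images

In this section, constants may depend on $N,\gamma,\beta,\tau_0$, but not on $c,q,L$. We use the perturbed test function method (Kushner, 1984). The work lies in making its estimates uniform in the channel count and in time.

Let $\mathcal G$ be the compact group of all orthogonal convolutions on the torus. For a map $V$ on images, write
$$V_W(x)=W^{-1}V(Wx),\qquad V^\sharp(x,v)=(V(x),DV(x)v).$$
Define
$$Q(x)=x-x^3/3,\qquad B(x)=\sum_\omega\big(1-|x|^2+\kappa_\omega|x_\omega|^2\big)x_\omega,$$
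and let $\Phi_t$ be the flow of $B$. This flow commutes with $\mathcal G$, and $\Phi_t(x^0)=\Lambda_tx^0$. The gains depend on $x^0$ only through the numbers $|x^0_\omega|^2$. Hence $D\Phi_t(x^0)v=\Lambda_tv$ whenever $v$ is orthogonal to all the $x^0_\omega$.

For $j=0,1,2$, let $\mathcal D_j$ be the set of images with $\frac1{2+j}\le|x|^2\le2+j$ in which $*$ is $2^{-j}\beta$-dominant. The input lies in $\mathcal D_0$.

**Lemma D.1.** *There is a homogeneous cubic map $\Gamma$, whose trilinear form has norm at most $C$, such that $\mathbb E[Q_W+\Gamma_W]=B+\Gamma$.*

**Lemma D.2.** *Consider the flow started in $\mathcal D_2$.*

1. *The ratios $e_\omega/e_*$ do not increase. The total energy $|x|^2$ does not decrease when it is below $1$ and does not increase when it is above $2$. In particular, each $\mathcal D_j$ is forward invariant.*
2. *We have $a_*(t)\le C$. Both $a_\omega(t)$, for $\omega\neq*$, and $|e_*(t)-(1-\kappa_*)^{-1}|$ are at most $Ce^{-t/(Cc)}$.*
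3. *On $\mathcal D_2$, the derivatives of $\Phi_t$ of order at most three are bounded by $C$ for all $t\ge0$.*

**Proof of Theorem 2.4.**

*Step 1: one layer.* Let $Z=(x,v)$ consist of an activation and a tangent vector, with $x\in\mathcal D_1$ and $|v|\le1$. Each pixel of $Wx$ has a uniformly random direction, independent of its norm, and its squared norm is at most $Nc|x|^2$. Thus the entries of $Wx$ are $O_*(1)$, and so are those of $Wv$ and $W\eta/q$. By (S1) and (S2),
$$W^{-1}Z'=Z+(\eta,0)+qQ_W^\sharp(Z)+O_*(q^2).$$

Let $R$ be a $\mathcal G$-equivariant $C^2$ function of $Z$, whose first two derivatives are bounded everywhere by $C(1+|v|)$. Put $\tilde R=R+q\,DR\,\Gamma^\sharp$. Equivariance and Taylor's theorem give
$$W^{-1}\tilde R(Z')=R(Z)+DR(Z)\big[(\eta,0)+q(Q_W+\Gamma_W)^\sharp(Z)\big]+O_*(q^2).$$
By Lemma D.1, this can be written as
$$W^{-1}\tilde R(Z')=\tilde R(Z)+q\,DR(Z)B^\sharp(Z)+\xi+O_*(q^2), \tag{S15}$$
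where $\xi=O_*(q)$ has conditional mean zero. The same identity, without the factor $W^{-1}$, holds for invariant scalar functions.

*Step 2: exit probability.* Let $T$ now be the first layer with $x^l\notin\mathcal D_1$. Choose a smooth function $\chi_0$ that equals one on $[\frac12,2]$, vanishes outside $(\frac13,3)$, and is monotone on each side. Choose a smooth nonincreasing $\chi_1$ that equals one below $1-\beta$ and zero above $1-\beta/2$. Set
$$\Theta(x)=1-\chi_0(|x|^2)\prod_{\omega\ne*}\chi_1\Big(\frac{\kappa_\omega|x_\omega|^2}{\kappa_*|x_*|^2}\Big).$$
This function is invariant and has bounded derivatives. It vanishes on $\mathcal D_0$ and equals one outside $\mathcal D_1$. By Lemma D.2, $D\Theta\,B\le0$.

Sum (S15) for $\Theta$ up to $T\wedge L$. Burkholder's inequality for Hilbert-space-valued martingale differences gives $\|\sum\xi_l\|_{L^4}\le C(\sum\|\xi_l\|_{L^4}^2)^{1/2}$. We obtain $\|\Theta(x^{T\wedge L})\|_{L^4}\le C(q\sqrt L+Lq^2)\le Cq\sqrt L$, and hence
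$$\mathbb P(T\le L)\le C(Lq^2)^2. \tag{S16}$$

*Step 3: following the flow.* Let $\chi$ be a smooth invariant cutoff, built as in Step 2, that equals one near $\mathcal D_1$ and is supported in $\mathcal D_2$. Put $R_l=(\chi\Phi_{q(L-l)})^\sharp$. By Lemma D.2, these functions satisfy the assumptions of Step 1.

Near any point with $x\in\mathcal D_1$, we have $R_l=R_{l+1}\circ\Phi_q^\sharp$. Therefore, for $|v|\le1$,
$$\tilde R_l=\tilde R_{l+1}+q\,DR_{l+1}B^\sharp+O(q^2).$$
Write $U_l=W^l\cdots W^1$ and $Z_l=(x^l,J_lv)$. By (S15), for $l<T$,
$$U_{l+1}^{-1}\tilde R_{l+1}(Z_{l+1})-U_l^{-1}\tilde R_l(Z_l)=U_l^{-1}\xi_l+O_*(q^2).$$
The first component does not involve the tangent vector. The second is linear in it, so its conditional bounds are multiplied by $|J_lv|$.

Sum up to $T\wedge L$. On $\{T>L\}$, the left side telescopes to $U^{-1}Z_L-\Phi^\sharp_{qL}(Z_0)$, plus two corrector terms. These terms are $O(q)$ in the first component and $O(q|v|+q|J_{L-1}v|)$ in the second. With $V_l=\mathbb E\,\mathbf 1_{\{T>l\}}|J_lv|^2$, we obtain
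$$\mathbb E\,\mathbf 1_{\{T>L\}}|x^L-U\Lambda_{qL}x^0|^4\le C(Lq^2)^2, \tag{S17}$$
$$\mathbb E\,\mathbf 1_{\{T>L\}}|Jv-U\Lambda_{qL}v|^2\le Cq^2\sum_{l<L}V_l. \tag{S18}$$

Estimate (S18) holds at every smaller depth as well, so $V_l\le2|\Lambda_{ql}v|^2+Cq^2\sum_{i<l}V_i$. Gronwall's inequality gives
$$q^2\sum_{l<L}V_l\le Cq^2\sum_{l<L}|\Lambda_{ql}v|^2 .$$
By Lemma D.2, the right side is at most $CLq^2$. If $v_*=0$, it is also at most $Cqc$. This proves (a) and the Jacobian bound in (b) for any event $\mathcal E\subseteq\{T>L\}$.

*Step 4: the event $\mathcal E$.* Divide the layers into blocks of length $L_0=\lceil Kc/q\rceil$, followed by at most one shorter block. By Lemma D.2, we can choose the constant $K$ so that $\Phi_{qL_0}$ has two properties on $\mathcal D_0$. It at least halves $|x-x_*|$, and it maps $\mathcal D_0$ to points at distance at least $1/C$ from the complement of $\mathcal D_0$. The second property uses $\beta<1$ and $c\ge25$.

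Let $\mathcal E$ be the event that $T>L$ and that every complete block ends in $\mathcal D_0$. Apply (S16) and (S17) to one block, conditionally on its starting point in $\mathcal D_0$. A block of length $L'\le\min(L,L_0)$ fails with probability at most $C(L'q^2)^2$. Summing over blocks gives
$$\mathbb P(\mathcal E^c)\le CLq^2\cdot\min(L,L_0)q^2\le C\min(Lq^2,qc).$$

Finally, let $D_j$ be the $L^2$ norm of $|x-x_*|$ after $j$ complete blocks, restricted to the event that these blocks succeed. By (S17), $D_{j+1}\le D_j/2+C\sqrt{qc}$. The last, shorter block obeys the same bound with $C$ in place of $\frac12$. Iterating gives the forward bound in (b). ∎

**Proof of Lemma D.1.** Let $F(x)=\frac1{12}\langle x,x^3\rangle$, so that $Q=\mathrm{id}-\nabla F$. Define $(\mathcal PF)(x)=\mathbb EF(Wx)$, and let $\bar F$ be the Haar average of $F$ over $\mathcal G$.

*The average $\bar F$.* The group $\mathcal G$ has one factor, $\mathrm O(c)$ or $\mathrm U(c)$, for each class $\omega$. A Haar element sends the $x_\omega$ to independent uniform points on spheres in spaces of dimension $|\omega|c$. Each entry of such a point is symmetric, with variance $|x_\omega|^2$ and fourth moment $3(1-\kappa_\omega)|x_\omega|^4$. Hence
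$$\bar F(x)=\tfrac14\Big(|x|^4-\sum_\omega\kappa_\omega|x_\omega|^4\Big),\qquad B=\mathrm{id}-\nabla\bar F .$$

*Monomials.* Write the pixel at position $j$ as $\sum_\theta\hat x(\theta)e^{i\theta\cdot j}$, and put $[\theta,\theta']=\hat x(\theta)^T\hat x(\theta')/c$. We call $[\theta_1,\theta_2][\theta_3,\theta_4]$ a monomial. Each monomial is the diagonal of a 4-linear form of norm at most one.

The average of $F$ over channel rotations is
$$F_0=\frac c{4(c+2)}\sum_{\theta_1+\dots+\theta_4=0}[\theta_1,\theta_2][\theta_3,\theta_4],$$
and $\mathcal PF=\mathcal PF_0$ by isotropy. Monomials with $\theta_1+\theta_2=\theta_3+\theta_4=0$ are $\mathcal G$-invariant.

*Contraction.* Take any other monomial, and put $X=W(\theta_1)^TW(\theta_2)$ and $X'=W(\theta_3)^TW(\theta_4)$. By isotropy, the tensor $\mathbb E[X\otimes X']$ is $\mathrm O(c)$-invariant. It is therefore a combination of the three pairings of its indices. Thus $\mathcal P$ sends the monomial to a combination of three monomials, with coefficients $\pi_1,\pi_2,\pi_3$.

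Let $\bar\pi=\pi_1+\pi_2+\pi_3$. Contracting with each pairing gives
$$(c-1)\pi_1+\bar\pi=ct_1,\qquad(c-1)\pi_2+\bar\pi=t_2,\qquad(c-1)\pi_3+\bar\pi=t_3,$$
where
$$t_1=\mathbb E[\overline{\operatorname{tr}}X\;\overline{\operatorname{tr}}X'],\qquad t_2=\mathbb E\,\overline{\operatorname{tr}}(XX'^T),\qquad t_3=\mathbb E\,\overline{\operatorname{tr}}(XX').$$
All three numbers have modulus at most one, so adding the equations gives $|\bar\pi|\le1$. Since $W(\theta)^T=W(-\theta)^*$, the spread hypothesis gives $|t_1|\le\sqrt{1-\gamma}\le1-\gamma/2$. Consequently
$$|\pi_1|+|\pi_2|+|\pi_3|\le|t_1|+\frac6{c-1}\le1-\frac\gamma4 .$$

*The corrector.* It follows that $\mathcal P^tF$ converges to a $\mathcal G$-invariant polynomial, with an error whose coefficients have absolute sum at most $C(1-\gamma/4)^t$. The operator $\mathcal P$ preserves Haar averages over $\mathcal G$, so the limit is $\bar F$. Define
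$$\Gamma=-\nabla\sum_{t\ge1}(\mathcal P^tF-\bar F).$$
This map has the required bound, and $\Gamma-\mathbb E\Gamma_W=-\nabla(\mathcal PF-\bar F)=\mathbb EQ_W-B$. ∎

**Proof of Lemma D.2.** The total energy $E=\sum e_\omega$ satisfies $\dot E=2E(1-E)+2\sum\kappa_\omega e_\omega^2$. Since $\kappa_\omega\le\frac12$, this is nonnegative for $E\le1$ and nonpositive for $E\ge2$.

Put $h=1/e_*$. For $\omega\ne*$, put $\psi_\omega=2\log(a_*/a_\omega)$ and $\varrho_\omega=e_\omega/e_*=\varrho_\omega(0)e^{-\psi_\omega}$. Then (2.5) becomes
$$\dot h=2\Big(1-\kappa_*+\sum_{\omega\ne*}\varrho_\omega-h\Big),\qquad\dot\psi_\omega=\frac{2(\kappa_*-\kappa_\omega\varrho_\omega)}h. \tag{S19}$$
In $\mathcal D_2$, the variable $h$ lies between positive constants and $\dot\psi_\omega\ge1/(Cc)$. This proves part 1. Part 2 follows from the linear equation for $h$ and the formulas
$$a_*=(h(0)/h)^{1/2},\qquad a_\omega=a_*e^{-\psi_\omega/2}. \tag{S20}$$

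For part 3, perturb each initial energy by a complex number of modulus at most $\delta$. Write $\Delta$ for the resulting change in a solution of (S19). As long as $|\Delta h|\le h/2$ and all $|\Delta\psi_\omega|\le1$, we have
$$|\Delta\varrho_\omega|\le Ce^{-t/(Cc)}\big(\delta+|\Delta\psi_\omega|\big),\qquad|\Delta\dot\psi_\omega|\le\frac Cc\big(|\Delta h|+|\Delta\varrho_\omega|\big),$$
$$|\Delta h(t)|\le C\delta e^{-2t}+2\int_0^te^{-2(t-t')}\sum_\omega|\Delta\varrho_\omega(t')|\,dt' .$$
Integrating these estimates gives
$$\sum_\omega|\Delta\psi_\omega(t)|\le C\delta+\frac Cc\int_0^te^{-t'/(Cc)}\sum_\omega|\Delta\psi_\omega(t')|\,dt' .$$
The weight in this integral has bounded total mass, uniformly in $c$. Gronwall's inequality therefore gives $|\Delta\psi_\omega|\le C\delta$, and then $|\Delta h|\le C\delta$.

If $\delta$ is a small enough constant, the provisional bounds are never violated. By (S20), the gains are then bounded holomorphic functions of the initial energies on a polydisc of fixed radius, uniformly in $t$ and $c$. Cauchy's estimates bound their derivatives. Since $\Phi_t(x)=\sum_\omega a_\omega x_\omega$, and the energies are quadratic forms in $x$ of norm at most one, part 3 follows. ∎
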